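# An optimal oracle inequality for functional distance-weighted discrimination

Claude

*Autonomous unpublished manuscript*

**Summary.** Sang, Kashlak and Kong (2021) gave an oracle inequality for a distance-weighted discrimination (DWD) classifier whose slope function lies in a reproducing kernel Hilbert space. We determine the best possible remainder in such an inequality, up to a constant factor, for every continuous kernel. It is the sum of a nonparametric term and a parametric term. The noise level, the confidence level and the leading constant $1+\epsilon$ affect only the parametric term. For a Sobolev penalty of order $m$, the admissible penalty falls from $n^{-2m/(2m+1)}$ to $n^{-(2m+1)/(2m+2)}$. This rate needs no hard margin: a Tsybakov exponent of $2m$ suffices. Class probabilities may reach 0 and 1, and the intercept, the null space of the penalty and scalar covariates may all be unpenalized.

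*Keywords*: Distance-weighted discrimination; Functional classification; Margin condition; Minimax rate; Oracle inequality

## 1. Introduction

A functional classifier assigns a label to a curve, such as a spectrum or an imaging profile. Curves are infinite dimensional, so some regularization is needed, and one would like to know its cost in finite samples. One line of work gives conditions under which the error rate tends to zero (Delaigle and Hall, 2012; Wakayama and Imaizumi, 2024). When the classes overlap, the natural guarantee is an oracle inequality, which compares the fitted classifier with the best penalized candidate.

DWD was introduced by Marron et al. (2007) as an alternative to the support vector machine (SVM), and Wang and Zou (2018) studied its generalized and kernel forms. Sang et al. (2021) adapted it to curves. Following Blanchard et al. (2008), their Theorem 2 gives an oracle inequality with leading constant 2 and an unspecified additive constant $k_0$. Their argument keeps the conditional class probability away from $0$, $1/2$ and $1$. The penalty parameter must exceed a threshold determined by the tail sums of the kernel eigenvalues or by a supremum-norm entropy. For a Sobolev space of order $m$, both thresholds are of order $n^{-2m/(2m+1)}$.

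The general theory of kernel classifiers permits weaker noise conditions. It combines a variance bound with an entropy bound; see Steinwart and Christmann (2008, Theorem 7.23) and the recent extension by Schölpple et al. (2026). Suppose the Tsybakov noise exponent is $\alpha$. Even if we grant that theorem the variance exponent $\alpha/(1+\alpha)$ and the entropy exponent $1/(2m+1)$ appropriate to curves, the resulting rate exponent is at best
$$
\frac{1+\alpha}{2+\alpha+\alpha/(2m+1)}. \tag{1}
$$
Alquier et al. (2019) obtained leading constant one for Lipschitz losses by assuming a Bernstein condition at the best element of the model. Zhang et al. (2022) derived rates for functional partially linear SVMs under source and capacity conditions.

In this article we show that, for functional DWD, the costs of dimension and of noise are additive. The correct exponent is
$$
\min\left\{\frac{2m+1}{2m+2},\ \frac{1+\alpha}{2+\alpha}\right\},
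$$
which exceeds (1) for all $m>1/2$ and $0<\alpha<\infty$. For the cubic spline penalty and $\alpha=4$, it is $5/6$ rather than $25/34$. This follows from a non-asymptotic inequality with leading constant $1+\epsilon$ and no factor of $\log n$. A lower bound matches it simultaneously in the sample size, the decay of the spectrum, the margin, the confidence level and $\epsilon$. The main tool is a balancing lemma for Gaussian sums, which bounds an $L^1$-localized complexity by the trace of the kernel.

Section 2 describes the classifier, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Functional DWD with scalar covariates

We observe $n$ independent copies of $(W,Y)$, with law $P$. Here $Y\in\{-1,1\}$, and $W=(X,Z)$ consists of a curve $X\in L^2(\mathcal I)$ on a compact interval and a possibly empty vector $Z$ of scalar covariates. For $0<q<\infty$ put $\kappa=q/(q+1)$. The DWD loss is
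$$
V(s)=1-s\quad(s\le\kappa),\qquad V(s)=\frac{(\kappa/s)^q}{q+1}\quad(s>\kappa).
$$
It is convex and 1-Lipschitz, and $V(s)\ge(1-s)_+$. We have $V'(s)=-(\kappa/s)^{q+1}$ for $s>\kappa$, and $V'$ is Lipschitz with constant $S=(q+1)/\kappa$. We include the hinge loss as the case $q=\infty$, $\kappa=1$.

The slope $\beta$ belongs to $\mathcal H=\mathcal H_0\oplus\mathcal H_1\subset L^2(\mathcal I)$, where $\mathcal H_0$ is finite dimensional and $\mathcal H_1$ has a continuous reproducing kernel $K$. Let $\mathcal F$ be the set of scores
$$
f(W)=\alpha_0+Z^{\mathsf T}\vartheta+\int_{\mathcal I}X(t)\beta(t)\,dt,
$$
and let $J(f)$ be the squared norm of the $\mathcal H_1$ component of $\beta$. The estimator $\hat f$ of Sang et al. (2021) minimizes
$$
Q_n(f)=\frac1n\sum_{i=1}^nV\{Y_if(W_i)\}+\lambda J(f)
$$
over $\mathcal F$. Let $\mathcal U$ be the finite-dimensional space of unpenalized scores, those with $\beta\in\mathcal H_0$. Any of its components, including the intercept, may be omitted from the model.

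### 2.2. Risk and noise

Write $\eta=P(Y=1\mid W)$ and $R(f)=\mathrm EV\{Yf(W)\}$. The excess risk is $L(f)=R(f)-\inf R$, with the infimum over all measurable functions. For $1/2<\eta<1$, the conditional risk is minimized at $\kappa\{\eta/(1-\eta)\}^{1/(q+1)}$, and the case $\eta<1/2$ is symmetric. The excess misclassification rate $\mathcal E(f)$ of $\operatorname{sign}f$ satisfies
$$
\mathcal E(f)\le L(f)/\kappa \tag{2}
$$
(Wang and Zou, 2018; Fan and Xiang, 2019). We describe the noise by
$$
G(h)=P(|2\eta-1|<h).
$$
A hard margin means that $G(h)=0$ for some $h>0$.

## 3. Theoretical properties

We use two conditions.

**(A1)** $\|X\|_{L^2}\le1$ almost surely, $\int_{\mathcal I}K(t,t)\,dt\le1$, and $Z$ is bounded.

**(A2)** There is $M_0\ge1$ such that $\|u\|_{L^\infty(P)}\le M_0\,\mathrm E(-Yu)_+$ for all $u\in\mathcal U$.

The unit bounds in (A1) are a normalization. Bounds $A$ and $M^2$ reduce to them by rescaling, which multiplies $J$ by $A^2M^2$.

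By compactness, (A2) holds for some $M_0$ unless a nonzero $u\in\mathcal U$ has $Yu\ge0$ almost surely. In that case, for $q<\infty$, $Q_n$ has no minimizer once some $u(W_i)\ne0$. So (A2) is needed for the estimator to exist. It is vacuous when $\mathcal U=\{0\}$. This is in effect the case in Theorem 2 of Sang et al. (2021), which omits the intercept and whose proof treats sublevel sets of $J$ as norm balls.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$ on $L^2(\mathcal I)$, with orthonormal eigenfunctions $\phi_j$. Let $\tilde\mu_1\ge\tilde\mu_2\ge\cdots$ be the eigenvalues of the second-moment operator $\Sigma$ of the sequence $(\mu_j^{1/2}\langle X,\phi_j\rangle)_j$. This operator also governs functional linear regression (Cai and Yuan, 2012). Define
$$
\gamma_P(n)=\inf_{d\ge0}\Big\{\frac d{(q+1)n}+\Big(\frac1n\sum_{j>d}\tilde\mu_j\Big)^{1/2}\Big\},\qquad
\gamma_K(n)=\inf_{d\ge0}\Big\{\frac d{(q+1)n}+\Big(\frac{\mu_{d+1}}n\Big)^{1/2}\Big\},
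$$
where $d$ is an integer. Principal components minimize the mean squared projection error, so
$$
\sum_{j>d}\tilde\mu_j\le \mathrm E\sum_{j>d}\mu_j\langle X,\phi_j\rangle^2\le\mu_{d+1}.
$$
Hence $\gamma_P(n)\le\gamma_K(n)$.

We consider two settings. In setting (I), $q<\infty$ and $\eta$ is arbitrary. In setting (II), $0<q\le\infty$ and $\eta_1\le\eta\le1-\eta_1$ for some $\eta_1>0$. Throughout, $0<\delta\le1/8$ and $\ell=\log(1/\delta)$.

**Theorem 1.** *Assume (A1) and (A2). There is a constant $C\ge1$, depending only on $(M_0,q)$ in setting (I) and only on $(M_0,\eta_1)$ in setting (II), with the following property. Let $\epsilon,h\in(0,1]$ and $\lambda>0$, with $\lambda\ge C\ell/n$ in setting (I). Put*
$$
\rho=\gamma_P(n)+\frac{\ell}{n\epsilon h}+\epsilon h\,G(h),\qquad T=C\Big(\rho+\frac{\rho^2}\lambda\Big).
$$
*If $T\le1$, then with probability at least $1-\delta$ the objective $Q_n$ has a minimizer, and every minimizer satisfies*
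$$
L(\hat f)\le(1+\epsilon)\inf_{f\in\mathcal F}\{L(f)+\lambda J(f)\}+T. \tag{3}
$$
*In particular, if $2C\rho\le\lambda\le1$, then with probability at least $1-\delta$,*
$$
L(\hat f)\le(1+\epsilon)\inf_{f\in\mathcal F}\{L(f)+\lambda J(f)\}+\lambda. \tag{4}
$$

Sang et al. (2021) measure risk by $L(f,f^*)=L(f)-L(f^*)$, where $f^*$ is the $\pm1$-valued Bayes rule. In that notation (3) reads
$$
L(\hat f,f^*)\le(1+\epsilon)\inf_f\{L(f,f^*)+\lambda J(f)\}+\epsilon L(f^*)+T.
$$
Taking $\epsilon=1$ gives an inequality of their form, but much smaller $\epsilon$ is possible. Under a hard margin and $\mu_j\asymp j^{-2m}$, the choice $\epsilon=n^{-1/(2m+2)}$ still gives $\rho=O(n^{-(2m+1)/(2m+2)})$. Thus the leading constant tends to one, the additive constant tends to zero, and the penalty is polynomially smaller. At the endpoint $q=\infty$ we have $\gamma_P(n)=0$, and only the parametric term remains under a hard margin.

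We next show that the threshold in (4) cannot be lowered by any choice of estimator in $\mathcal F$. For this purpose let $\mathcal U$ consist of the constants, with no scalar covariates, and let $K\neq0$ satisfy (A1). Let $\mathcal P(h,p_*)$ be the set of distributions with
$$
\|X\|_{L^2}\le1,\qquad 1/25\le\eta\le24/25,\qquad G(h)=0,\qquad G(1/3)\le p_*.
$$
These satisfy (A2) with $M_0=25$, so Theorem 1 holds on this class with an absolute constant $C$.

**Theorem 2.** *Let $0<q\le\infty$, $0<\epsilon\le1$ and $0<h\le1/4$, and suppose that $p_*=\ell/(n\epsilon^2h^2)\le1$. Suppose that some estimator with values in $\mathcal F$ satisfies (4) with probability at least $1-\delta$ under every $P\in\mathcal P(h,p_*)$. Then, for an absolute constant $c>0$,*
$$
\lambda\ge c\,\kappa\mu_1\Big\{\gamma_K(n)+\frac{\ell}{n\epsilon h}\Big\}.
$$

For $q\ge1$, the two theorems therefore match up to a factor depending only on $\mu_1$. In particular, a hard margin alone does not permit leading constant exactly one with a remainder $o(n^{-1/2})$.

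**Corollary 1.** *Fix $q<\infty$, $\delta$, $m>1/2$ and $\alpha>0$. Assume (A1), (A2), $\mu_j=O(j^{-2m})$ and $G(h)\le(c_0h)^\alpha$ for all $h>0$. Take*
$$
\lambda=r_n:=n^{-(2m+1)/(2m+2)}+n^{-(1+\alpha)/(2+\alpha)}.
$$

*(a) For all large $n$, with probability at least $1-\delta$,*
$$
\kappa\,\mathcal E(\hat f)\le L(\hat f)\le2\inf_{f\in\mathcal F}\{L(f)+r_nJ(f)\}+O(r_n),
$$
*uniformly over distributions with given $M_0$ and $c_0$.*

*(b) Take the model of Theorem 2, with $\mu_j\asymp j^{-2m}$, $M_0=25$ and $c_0\ge3$. Restrict to distributions for which some $f\in\mathcal F$ has $L(f)=0$ and $J(f)\le16/\mu_1$. There is $c'>0$ such that, for large $n$, every estimator $\tilde f$, in $\mathcal F$ or not, has $L(\tilde f)\ge c'r_n$ with probability greater than $\delta$ under one of these distributions. If $\alpha\le2m$, the same holds for $\mathcal E(\tilde f)$.*

## 4. Conclusion

The smallest admissible penalty for functional DWD under a margin $h$ is of order $\gamma_K(n)+\log(1/\delta)/(n\epsilon h)$. Under Tsybakov noise there is a transition at $\alpha=2m$. Above it, the hard-margin rate is retained. Below it, the classifier is minimax optimal for misclassification over the class in Corollary 1(b), with the rate of a one-dimensional problem.

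Some questions remain. We have not shown optimality for misclassification when $\alpha>2m$, or of the term $\rho^2/\lambda$ when $\lambda\ll\rho$. The lower bound in $\epsilon$ concerns estimators with values in $\mathcal F$. Unbounded curves and a data-driven choice of $\lambda$ are not treated.

## Appendix

### A.1: Proof of Theorem 1

Let $P_n$ be the empirical measure. For a family of functions $\psi_t$, write
$$
\mathfrak R(\psi_t)=\mathrm E\sup_t\frac1n\sum_i\sigma_i\psi_t(W_i,Y_i),
$$
where the $\sigma_i$ are independent random signs. All families below are indexed continuously by subsets of a separable Hilbert space. We use these standard facts (Boucheron et al., 2013).

* *Symmetrization.* Both $\mathrm E\sup_t(P-P_n)\psi_t$ and $\mathrm E\sup_t(P_n-P)\psi_t$ are at most $2\mathfrak R(\psi_t)$.
* *Contraction.* If $|\psi_t-\psi_{t'}|\le c|\chi_t-\chi_{t'}|$ pointwise, then $\mathfrak R(\psi_t)\le c\,\mathfrak R(\chi_t)$.
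* *Gaussian multipliers.* $(2/\pi)^{1/2}\mathfrak R(\psi_t)$ is at most the same average with standard Gaussian variables in place of the signs.
* *Sudakov–Fernique.* Of two centred Gaussian processes, the one with smaller mean squared increments has the smaller expected supremum.
* *Poincaré.* $\operatorname{var}F(g)\le\mathrm E\|\nabla F(g)\|^2$ for Lipschitz $F$ and standard Gaussian $g$.
* *Bousquet's inequality, with symmetrization.* If $|\psi_t|\le B$, then with probability at least $1-\delta$,
$$
\sup_t(P-P_n)\psi_t\le4\mathfrak R(\psi_t)+\Big(\frac{2\ell}n\sup_tP\psi_t^2\Big)^{1/2}+\frac{3B\ell}n. \tag{5}
$$

We first introduce coordinates. Let $U=(u_1,\dots,u_p)$ be an orthonormal basis of $\mathcal U$ in $L^2(P)$. Elements of $\mathcal U$ that vanish almost surely can be ignored. By (A2), $\|u\|_\infty\le M_0\|u\|_{L^2(P)}$ on $\mathcal U$. Hence $\|U\|\le M_0$ almost surely and $p\le M_0^2$.

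By Mercer's theorem, $\sum_j\mu_j\le1$ and each score has the form
$$
f=\langle\theta,U\rangle+\sum_j\mu_j^{1/2}b_j\langle X,\phi_j\rangle=\langle\Gamma^{1/2}v,\Phi\rangle,\qquad J(f)=\|b\|^2,
$$
where
$$
v=\sqrt2\,(M_0\theta,b),\qquad \Phi=\frac1{\sqrt2}\big(U/M_0,(\langle X,\phi_j\rangle)_j\big),\qquad\Gamma=\operatorname{diag}(I_p,\mu_1,\mu_2,\dots).
$$
Here $\|\Phi\|\le1$, $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le p+1$. Since $V(s)\ge(-s)_+$, condition (A2) also gives
$$
\|\theta\|\le M_0\{R(f)+\|b\|\}. \tag{6}
$$

The first lemma says that a small change in the coefficients of a Gaussian sum makes its covariance bounded, whatever the number of terms. The linear feedback is suggested by the self-balancing walk of Alweiss et al. (2021), and the repeated truncation by Lyubarskii and Vershynin (2010). Using the Poincaré inequality at each step avoids a logarithmic loss.

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^k$, $c>0$ and $g\sim N(0,I_n)$. There is $w=w(g)\in\mathbb R^n$ with $|w_i|\le c\|z_i\|$ and $\mathrm E\|w\|^2\le2k$ such that, for all $a\in\mathbb R^n$ and $v\in\mathbb R^k$,*
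$$
\mathrm E\langle a,g-w\rangle^2\le2\|a\|^2,\qquad \mathrm E\Big\langle v,\sum_i(g_i-w_i)z_i\Big\rangle^2\le\frac{64\|v\|^2}{c^2}.
$$

*Proof.* Let $\mathbf Z$ be the matrix with rows $z_i^{\mathsf T}$. For $j\ge0$ put
$$
c_j=2^{-j-1}c,\qquad\Lambda_j=16/c_j^2,\qquad \mathbf A_j=\mathbf Z(\mathbf Z^{\mathsf T}\mathbf Z+\Lambda_jI)^{-1}\mathbf Z^{\mathsf T}.
$$
Then $0\preceq\mathbf A_j\preceq I$, $\operatorname{tr}\mathbf A_j^2\le k$ and $(\mathbf A_j^2)_{ii}\le(\mathbf A_j)_{ii}\le\|z_i\|^2/\Lambda_j$.

Start from $g^0=g$. Given $g^j$, set $y^j=\mathbf A_jg^j$, let $w_i^j$ be $y_i^j$ truncated to $[-c_j\|z_i\|,c_j\|z_i\|]$, and set $g^{j+1}=y^j-w^j$. Each $g^j$ is an odd, 1-Lipschitz function of $g$. We claim that
$$
\mathrm E\langle a,g^j\rangle^2\le16^{-j}\|a\|^2\quad\text{for all }a. \tag{7}
$$

This is clear for $j=0$. Assume it for $j$, and let $I_j=\{i:z_i\ne0,\ |y_i^j|\ge c_j\|z_i\|\}$. By (7), $\mathrm E(y_i^j)^2\le16^{-j}\|z_i\|^2/\Lambda_j$. Chebyshev's inequality then gives $\Pr(i\in I_j)\le16^{-j-1}$.

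In a neighbourhood of any given $g$, the coordinates of $g^{j+1}$ outside $I_j(g)$ vanish identically. Therefore $F=\langle a,g^{j+1}\rangle$ satisfies $\|\nabla F\|^2\le\sum_{i\in I_j}a_i^2$ almost everywhere. As $F$ is odd, it has mean zero, and the Poincaré inequality proves (7) for $j+1$.

Put $w=\sum_jw^j$, so that $|w_i|\le c\|z_i\|$. By (7), $\mathrm E\|w^j\|^2\le\mathrm E\|y^j\|^2\le16^{-j}k$. Hence $\mathrm E\|w\|^2\le(4/3)^2k\le2k$.

Summing the identities $g^j-g^{j+1}=(I-\mathbf A_j)g^j+w^j$ gives, in $L^2$,
$$
g-w=\sum_{j\ge0}(I-\mathbf A_j)g^j.
$$
By (7), the $L^2$ norm of $\langle a,g-w\rangle$ is at most $4\|a\|/3$. Finally,
$$
\mathbf Z^{\mathsf T}(I-\mathbf A_j)=\Lambda_j(\mathbf Z^{\mathsf T}\mathbf Z+\Lambda_jI)^{-1}\mathbf Z^{\mathsf T}
$$
has operator norm at most $\Lambda_j^{1/2}/2=2^{j+2}/c$. So the $L^2$ norm of $\langle v,\mathbf Z^{\mathsf T}(g-w)\rangle$ is at most $\|v\|\sum_j4^{-j}2^{j+2}/c=8\|v\|/c$. ∎

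The next lemma combines Lemma 1 with the spectral splitting of Mendelson (2003) and an offset argument in the spirit of Liang et al. (2015). Its key feature is that $1/\tau$ does not multiply $d$.

**Lemma 2.** *Let $0<a\le\infty$, $0<\tau\le1$ and $H(t)=\min(at^2,\tau|t|)$, with $H(t)=\tau|t|$ if $a=\infty$. Let $\zeta=\zeta(W,Y)$ satisfy $|\zeta|\le1$. Consider a family of functions $t=\langle\Gamma^{1/2}v,\Phi\rangle$ with $\|v\|\le B$ and $P\{\zeta^2H(t)\}\le s$. For every integer $d\ge0$ and every $0<\omega\le1/16$,*
$$
\mathfrak R(\zeta t)\le2\omega s+\frac1{\omega n}\Big\{\frac{p+d}a+\frac{16B\sqrt{p+1}}\tau\Big\}+3B\Big(\frac1n\sum_{j>d}\tilde\mu_j\Big)^{1/2}.
$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the first $p$ coordinates and the $d$ leading eigenvectors of $\Sigma$. Let $\Pi'$ be the orthogonal projection onto the range of $\Gamma^{1/2}\Pi$. Then $\Pi'$ has rank at most $p+d$, and $\Pi\Gamma^{1/2}=\Pi\Gamma^{1/2}\Pi'$.

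Condition on the data, and apply Lemma 1 with $z_i=\zeta_i\Pi'\Phi_i$ and $c=\omega\tau$. With $\Xi=\sum_i(g_i-w_i)\zeta_i\Gamma^{1/2}\Phi_i$, we have
$$
\sum_ig_i\zeta_it_i\le\sum_iw_i\zeta_it_i+B\|\Pi\Xi\|+B\|(I-\Pi)\Xi\|.
$$
If $H(t_i)=\tau|t_i|$, then $w_i\zeta_it_i\le\omega\zeta_i^2H(t_i)$, because $|w_i|\le\omega\tau|\zeta_i|$. Otherwise we use $w_i\zeta_it_i\le\omega a\zeta_i^2t_i^2+w_i^2/(4\omega a)$. Hence
$$
\sum_iw_i\zeta_it_i\le\omega nP_n\{\zeta^2H(t)\}+\frac{\|w\|^2}{4\omega a}.
$$
Since $\Pi\Xi=\Pi\Gamma^{1/2}\sum_i(g_i-w_i)z_i$, the two covariance bounds in Lemma 1 give
$$
\mathrm E\|\Pi\Xi\|^2\le\frac{64(p+1)}{\omega^2\tau^2},\qquad
\mathrm E\|(I-\Pi)\Xi\|^2\le2n\,\mathrm E\|(I-\Pi)\Gamma^{1/2}\Phi\|^2\le2n\sum_{j>d}\tilde\mu_j.
$$
The function $H$ is $2\tau$-Lipschitz. By symmetrization and contraction,
$$
\mathrm E\sup_tP_n\{\zeta^2H(t)\}\le s+4\tau\,\mathfrak R(\zeta t).
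$$
Combining these bounds,
$$
\Big\{\Big(\frac2\pi\Big)^{1/2}-4\omega\tau\Big\}\mathfrak R(\zeta t)\le\omega s+\frac{p+d}{2\omega an}+\frac{8B\sqrt{p+1}}{\omega\tau n}+B\Big(\frac2n\sum_{j>d}\tilde\mu_j\Big)^{1/2}.
$$
The factor on the left exceeds $1/2$. ∎

The last lemma shows that at every point the conditional DWD risk has either a substantial slope or a substantial curvature. The curvature does not deteriorate as $h\to0$.

**Lemma 3.** *Fix $\epsilon,h\in(0,1]$ and $\eta\in[0,1]$ with $|2\eta-1|\ge h$. Let $\varphi(s)$ be $\eta V(s)+(1-\eta)V(-s)$ minus its infimum. For $q<\infty$ put*
$$
\nu(s)=\eta V'(s)^2+(1-\eta)V'(-s)^2,\qquad D=\varphi(s+t)-\varphi(s)-\varphi'(s)t.
$$
*Then, for $|s|\le B$ and all real $t$,*
$$
\nu(s)\min\{(q+1)t^2/B,\ \epsilon h|t|\}\le44\big[D+\epsilon\{\varphi(s)+\varphi(s+t)\}\big].
$$
*For $q=\infty$ and $\eta_1\le\eta\le1-\eta_1$, we have $\eta_1h|t|\le\varphi(s)+\varphi(s+t)$.*

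*Proof.* Let $q<\infty$. Put $N_+=\eta|V'(s)|$, $N_-=(1-\eta)|V'(-s)|$ and $N=N_++N_-$. Then $\nu(s)\le N$ and $\varphi'(s)=N_--N_+$. If $|\varphi'(s)|\ge hN/2$, the claim follows from
$$
|\varphi'(s)t|\le D+\varphi(s)+\varphi(s+t).
$$

Suppose instead that $|\varphi'(s)|<hN/2$. By symmetry we may take $s\ge0$. Then $N_+\ge N/4$, $N_-=1-\eta>0$, and
$$
\frac{2-h}{2+h}<\frac{\eta}{1-\eta}|V'(s)|<\frac{2+h}{2-h}.
$$
The left inequality excludes $2\eta-1\le-h$, so $2\eta-1\ge h$. The right inequality then gives
$$
|V'(s)|<\frac{(2+h)(1-h)}{(2-h)(1+h)}\le1-\frac h2.
$$
Thus $s>\kappa$ and $\kappa/s\le(1-h/2)^{1/(q+1)}\le1-h/\{2(q+1)\}$.

Put $t_0=hs/\{2(q+1)\}$, so that $s-t_0\ge\kappa$. For $|s'-s|<t_0$,
$$
\varphi''(s')=\frac{(q+1)N_+}s\Big(\frac s{s'}\Big)^{q+2}\ge\frac{(q+1)N_+}{es}\ge\frac{(q+1)N}{11s}.
$$
Taylor's formula for $|t|\le t_0$, and convexity for $|t|>t_0$, give
$$
D\ge\frac{(q+1)N}{22s}\min(t^2,t_0|t|)\ge\frac N{44}\min\{(q+1)t^2/B,\ h|t|\}.
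$$

For $q=\infty$, the function $\varphi$ is convex and piecewise linear with minimum zero. All its slopes have absolute value at least $\min(\eta_1,h)\ge\eta_1h$, which proves the last claim. ∎

*Proof of Theorem 1.* The symbol $\lesssim$ hides factors that depend only on $(M_0,q)$ in setting (I) and only on $(M_0,\eta_1)$ in setting (II). They never depend on $C$. Put $\omega=C^{-1/4}$, and take $C$ large enough that $\omega\le1/16$.

*Step 1: localization.* The function $Q=L+\lambda J$ is convex and continuous in $v$, and its sublevel sets are bounded by (6). It therefore has a minimizer $f_0$, with coordinates $b_0$ and $v_0$. Its minimum satisfies $Q_0\le Q(0)\le1$. Define
$$
r=\tfrac12(\epsilon Q_0+T)+\tfrac14\lambda\|b_0\|^2\le\tfrac54,\qquad\mathcal G=\{f\in\mathcal F:Q(f)\le Q_0+r\}.
$$
For $f\in\mathcal G$ write $t=f-f_0$ and $\psi_t=V(Yf)-V(Yf_0)$. When $q<\infty$, also put $\xi=YV'(Yf_0)$ and $D_t=\psi_t-\xi t\ge0$. The first-order condition at $f_0$ gives
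$$
PD_t+\lambda\|b-b_0\|^2=Q(f)-Q_0\le r. \tag{8}
$$
The bound $\lambda\|b-b_0\|^2\le r$ holds for $q=\infty$ too. Indeed, $Q-\lambda\|b-b_0\|^2$ is convex and has the same directional derivatives as $Q$ at $f_0$, so it is also minimized at $f_0$.

On $\mathcal G$ we thus have $\|b\|\le3(r/\lambda)^{1/2}$ and $R(f)\le R(0)+r\le3$. By (6), $\|v\|\le B/2$ with
$$
B=18M_0^2\{1+(r/\lambda)^{1/2}\}.
$$
Hence $\|v-v_0\|$, $|t|$, $|\psi_t|$ and $|f_0|$ are all at most $B$. Since $r\ge T/2$, both $\rho$ and $\rho^2/\lambda$ are at most $2r/C$. It follows that
$$
B\ell/n\le B\rho\lesssim\omega^2r. \tag{9}
$$
In setting (I), the assumption $\lambda\ge C\ell/n$ gives in addition
$$
B^2\ell/n\lesssim\rho+r\ell/(n\lambda)\lesssim\omega^2r. \tag{10}
$$

*Step 2: the linear part.* Define $H$ with $a=(q+1)/B$ and $\tau=\epsilon h$. For $q<\infty$, apply Lemma 3 conditionally on $W$ on the set $\{|2\eta-1|\ge h\}$, with $s=f_0(W)$. Elsewhere use $H(t)\le\tau B$. Since $\mathrm E(\xi^2\mid W)=\nu(f_0)$, relations (8) and (9) yield
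$$
P\{\xi^2H(t)\}\le44\{r+\epsilon(2Q_0+r)\}+\tau BG(h)\lesssim r.
$$
In setting (II) we have $\nu\ge\eta_1$, so $PH(t)\lesssim r$. For $q=\infty$, this last bound follows in the same way from the final claim of Lemma 3.

Take $\zeta=\xi$ in setting (I) and $\zeta=1$ in setting (II). In both cases $P\{\zeta^2H(t)\}\lesssim r$. Apply Lemma 2 and take the infimum over $d$. Using also $t^2\le BH(t)/\tau$ and (9), we obtain
$$
\mathfrak R(\zeta t)\lesssim\omega r+\frac{B\rho}\omega\lesssim\omega r,\qquad\frac\ell nP(\zeta t)^2\lesssim rB\rho\lesssim\omega^2r^2. \tag{11}
$$

*Step 3: the full loss.* We claim that
$$
\mathfrak R(\psi_t)\lesssim\omega r,\qquad\frac\ell n\sup_tP\psi_t^2\lesssim\omega^2r^2. \tag{12}
$$
In setting (II), this follows from (11), contraction and $|\psi_t|\le|t|$.

In setting (I) we have $\psi_t=\xi t+D_t$, so it suffices to prove (12) for $D_t$. We use the self-bounding property of smooth losses (Srebro et al., 2010), together with an argument for squared processes of the type used by Rudelson (1999).

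As a function of the real number $t$, $D_t$ is nonnegative and has an $S$-Lipschitz derivative. Hence $(\partial_tD_t)^2\le2SD_t$, and $D_t^{1/2}$ is $(S/2)^{1/2}$-Lipschitz. Put $\hat D=\sup_tP_nD_t$. Since $|t-t'|\le\|\Gamma^{1/2}(v-v')\|$,
$$
\sum_i(D_t-D_{t'})^2(W_i,Y_i)\le2Sn\hat D\,\|\Gamma^{1/2}(v-v')\|^2.
$$
Given the data, compare $\sum_ig_iD_t(W_i,Y_i)$ with $(2Sn\hat D)^{1/2}\sum_jg'_j(\Gamma^{1/2}v)_j$, where the $g_j'$ are independent standard Gaussian variables. By the Sudakov–Fernique inequality, its expected supremum is at most $B\{2Sn\hat D(p+1)\}^{1/2}$.

By (8) and symmetrization, $\mathrm E\hat D\le r+2\mathfrak R(D_t)$. Jensen's inequality and (10) now give
$$
\mathfrak R(D_t)^2\le\frac{\pi S(p+1)B^2}n\{r+2\mathfrak R(D_t)\}\lesssim\omega^2r\{r+\mathfrak R(D_t)\}.
$$
Hence $\mathfrak R(D_t)\lesssim\omega r$. Also $D_t\le SB^2/2$, so $\ell PD_t^2/n\lesssim\omega^2r^2$ by (8) and (10). This proves (12).

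*Step 4: conclusion.* By (5), (9) and (12), with probability at least $1-\delta$ we have $\sup_t(P-P_n)\psi_t\lesssim\omega r$. Fix $C$ large enough that this supremum is at most $r/2$.

On this event, every $f$ with $Q(f)=Q_0+r$ satisfies $Q_n(f)\ge Q_n(f_0)+r/2$. By convexity along segments from $f_0$, we have $Q_n>Q_n(f_0)$ outside $\mathcal G$. The set $\mathcal G$ is closed, bounded and convex. So $Q_n$ attains its minimum, and every minimizer $\hat f$ lies in $\mathcal G$.

In particular, $\lambda\|b_0\|^2\le2\lambda\|\hat b\|^2+2r$. Substituting this into the definition of $r$ gives $r\le\epsilon Q_0+T+\lambda\|\hat b\|^2$. Therefore
$$
L(\hat f)\le Q_0+r-\lambda\|\hat b\|^2\le(1+\epsilon)Q_0+T,
$$
which is (3). If $2C\rho\le\lambda\le1$, then $\lambda\ge C\ell/n$ and $T\le\lambda\le1$, so (4) follows. ∎

### A.2: Proof of Theorem 2

Let $\tilde f$ be the estimator. We use the standard hypercube and two-point reductions (Tsybakov, 2009, Chapter 2).

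*Step 1: the nonparametric term.* We may assume $q<\infty$, since otherwise $\gamma_K(n)=0$. Let $d$ be the largest integer in $\{1,\dots,n\}$ with $(\mu_d/n)^{1/2}\ge d/\{(q+1)n\}$, and put $d=0$ if there is none. By maximality, or by $\mu_{n+1}\le1/n$ when $d=n$,
$$
\gamma_K(n)\le\frac{2d}{(q+1)n}+\frac1n. \tag{13}
$$

Suppose $d\ge1$. Let $X$ be uniform on $\phi_1,\dots,\phi_d$, and put $t=S^{-1}(d/n)^{1/2}$. For $\sigma\in\{-1,1\}^d$, let $f_\sigma$ have intercept $\kappa+2/S$ and slope $t\sum_j\sigma_j\phi_j$. Define $P_\sigma$ by
$$
\eta/(1-\eta)=(f_\sigma/\kappa)^{q+1}.
$$
Under $P_\sigma$ we have $L(f_\sigma)=0$, and $J(f_\sigma)\le dt^2/\mu_d\le1$. The values of $f_\sigma$ lie in $[\kappa+1/S,\kappa+3/S]$, so the odds lie in $[2,e^3]$. Hence $P_\sigma\in\mathcal P(h,0)$.

On that interval, $\varphi''(s)=S\eta(\kappa/s)^{q+2}\ge S/121$. Estimate $\sigma_j$ by the sign of $\tilde f(\phi_j)-\kappa-2/S$. Each wrong sign contributes at least $St^2/(242d)$ to $L(\tilde f)$.

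Changing one $\sigma_j$ changes the log odds at $\phi_j$ by at most $2St$. The Kullback–Leibler divergence between Bernoulli laws is at most one eighth of the squared difference of their log odds. So the divergence between the two sample laws is at most $(n/d)S^2t^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\sigma$, each sign is therefore wrong with probability at least $1/4$. So for some $\sigma$ the expected fraction of wrong signs is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7>\delta$. On that event,
$$
L(\tilde f)\ge\frac{St^2}{1936}=\frac{\kappa d}{1936(q+1)n}. \tag{14}
$$
The right side of (4) is at most $3\lambda$, so $3\lambda$ is at least the right side of (14).

*Step 2: the margin term.* The Bretagnolle–Huber inequality states that, for every event $E$,
$$
P_+^n(E^c)+P_-^n(E)\ge\tfrac12\exp\{-n\,\mathrm{KL}(P_+,P_-)\}.
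$$
Since $\delta\le1/8$, it has the following consequence.

(∗) If $n\,\mathrm{KL}(P_+,P_-)<\ell/3$, then any two events $E_\pm$ with $P_\pm^n(E_\pm)\ge1-\delta$ intersect.

From now on $X=x\phi_1$ with $x\in[0,1]$. Scores in $\mathcal F$ are affine in $x$, and slope $k$ can be realized with $J=k^2/\mu_1$. Any mass not otherwise assigned is placed at $x=0$, with $\eta=2/3$. The optimal score there is $s_0=2^{1/(q+1)}\kappa\in[\kappa,2\kappa]$.

Let $P_\pm$ give mass $p_0=\ell/(10nh^2)$ to $x=1$, with $2\eta-1=\pm h$. Both laws belong to $\mathcal P(h,p_*)$. Each has a score with $L=0$ and $J\le16/\mu_1$, and
$$
n\,\mathrm{KL}(P_+,P_-)=np_0h\log\frac{1+h}{1-h}\le3np_0h^2<\ell/3.
$$
By (∗), under one of the two laws the label predicted at $x=1$ differs from the Bayes label with probability greater than $\delta$. On that event, (2) gives
$$
L(\tilde f)/\kappa\ge\mathcal E(\tilde f)\ge hp_0=\frac\ell{10nh}. \tag{15}
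$$
Comparison with (4) gives $33\lambda/\mu_1\ge\kappa\ell/(10nh)$. This is the required bound on the second term when $\epsilon>1/400$.

*Step 3: small $\epsilon$.* Let $\epsilon\le1/400$, and put $\Delta=400\epsilon h\le h$ and $p_1=\ell/(20n\Delta^2)$. Now let $P_\pm$ give masses $p_1,2p_1,p_1$ to $x=1/2,\,3/4,\,1$, with $2\eta-1$ equal to $2h$, $-2h$ and $2h\pm\Delta$ respectively. Both laws belong to $\mathcal P(h,p_*)$. Bounding the divergence by the $\chi^2$ distance gives
$$
n\,\mathrm{KL}(P_+,P_-)\le\tfrac{16}3np_1\Delta^2<\ell/3.
$$

Let $\bar R=(R_++R_-)/2$. Since $V(s)\ge1-s$, the three points contribute to $\bar R(f)$ at least
$$
4p_1-2hp_1\{f(1/2)-2f(3/4)+f(1)\}=4p_1
$$
for every affine $f$. Equality holds if $|f|\le\kappa$ at these points. Consequently both
$$
f_+(x)=s_0(1-x)\qquad\text{and}\qquad f_-(x)=s_0(1-x)-\kappa x
$$
minimize $\bar R$ over $\mathcal F$. They have $J\le9/\mu_1$. Moreover $R_+(f_+)=\bar R(f_+)$ and $R_-(f_-)=\bar R(f_-)-\kappa p_1\Delta$. Hence every $f\in\mathcal F$ satisfies
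$$
L_+(f)+L_-(f)\ge L_+(f_+)+L_-(f_-)+\kappa p_1\Delta. \tag{16}
$$

At each of the three points, $|2\eta-1|\le3h\le3/4$, so the optimal score has absolute value at most $7\kappa$. A score in $[-\kappa,\kappa]$ therefore has conditional excess risk at most $24\kappa h$. Thus $L_\pm(f_\pm)\le96\kappa hp_1$.

By (∗), there is a sample for which (4) holds under both laws. Adding the two inequalities and using (16),
$$
\kappa p_1\Delta\le192\,\epsilon\kappa hp_1+38\lambda/\mu_1.
$$
It follows that
$$
\frac{38\lambda}{\mu_1}\ge\frac{\kappa p_1\Delta}2=\frac{\kappa\ell}{16000\,n\epsilon h}.
$$
Together with Step 2, (13) and (14), this proves the theorem. ∎

### A.3: Proof of Corollary 1

Taking $d=\lceil n^{1/(2m+2)}\rceil$ gives $\gamma_K(n)=O(n^{-(2m+1)/(2m+2)})$. Apply Theorem 1 in setting (I) with $\epsilon=1$ and $h=n^{-1/(2+\alpha)}$. Then $\rho=O(r_n)$ and $T=O(r_n)$. The hypotheses hold for large $n$, because $r_n\to0$ and $nr_n\to\infty$. With (2), this proves part (a).

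For part (b), note that the derivations of (14) and (15) used neither (4) nor the assumption $\tilde f\in\mathcal F$. When $\mu_j\asymp j^{-2m}$, the integer $d$ in (14) is of order $n^{1/(2m+2)}$, which gives the first term of $r_n$.

In (15) take $h=(\ell/n)^{1/(2+\alpha)}$, so that $p_0=h^\alpha/10$. This gives the second term of $r_n$, for both $L$ and $\mathcal E$. All the distributions used satisfy $G(h')\le(3h')^\alpha$ for every $h'>0$, and each has a score with $L=0$ and $J\le16/\mu_1$. Finally, the second term of $r_n$ dominates when $\alpha\le2m$. ∎
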